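# Bias That Outlasts Its Cause: The Limiting HITS Ranking on Homophilic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how HITS, run to convergence, ranks a minority in the biased preferential attachment model. Its scores come from a global eigenvector, but its ranking is asymptotically local: it orders nodes by the size of their backward-forward neighborhoods. The minority share among the top fraction $x$ of nodes therefore has a deterministic limit. We show that this limit is of order
$$\rho+\frac1{\log(e/x)},$$
uniformly in $x$ and in the probability $\rho$ of accepting a link between communities. As $\rho\to0$, the degree ranking becomes fair at every fixed percentile, while HITS stays bounded away from fairness. For strong homophily we also locate the percentile at which HITS stops amplifying the degree bias and starts reducing it. Finally, using up to $e^{\sqrt{\log n}}$ eigenvectors in a network of $n$ nodes leaves the limiting ranking unchanged.

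## 1 Introduction

Link analysis algorithms decide who is seen in a network. When connections are unequally distributed between groups, such an algorithm may pass the inequality on, soften it, or make it worse.

Stoica, Litvak and Chaintreau [19] asked when each of these happens. They studied HITS on a growing network with a minority, preferential attachment and homophily. In their simulations, stronger homophily makes degree and PageRank fairer but makes HITS less fair: a minority of 30% receives under 20% of the top tenth of the ranking. They explain this through a mean-field approximation of the scores after a fixed number of iterations.

We analyze the quantity measured in those simulations, namely *the minority share in the top fraction $x$ of the converged ranking*. A typical node receives its score from the oldest nodes along paths whose length diverges with the network. We must therefore compare eigenvector entries that are smaller than every power of $1/n$.

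**Our contributions:**

- We prove that the HITS ranking is local and that its minority share converges. (Theorem 3.1)
- We determine the limit up to constant factors, at all percentiles and all levels of homophily. We show that the bias of HITS persists when the degree bias vanishes. (Theorem 3.4)
- For strong homophily, we identify where HITS amplifies the degree bias and where it reduces it. (Corollary 3.5)
- We show that a bounded or polylogarithmic number of extra eigenvectors changes nothing in the limit. This addresses the question in [19] of how many dimensions to use. (Section 4)

All proofs are in the Appendix.

## 2 Background and Related work

### 2.1 Background and modeling choices

**Link analysis algorithms.** Let $A_{tu}$ be the number of edges from $t$ to $u$, and call $t$ a *citer* of $u$ if $A_{tu}>0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A^TA$. HITS [15] ranks nodes by the authority vector $a$, a nonnegative unit eigenvector for $\lambda_1$. Two nodes are *co-cited* if they share a citer. Distances below refer to the co-citation graph.

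**Fairness.** Following [19], we compare the minority share of the top positions with two benchmarks. One is the minority's share of the population, and the other is its share under the indegree ranking.

### 2.2 Related work

**Fairness in link analysis ranking.** Avin et al. [2] introduced the model and proved a glass ceiling for degrees. Jordan [13] treats degrees in general multi-type models, and [8, 14] study minority visibility in related ones. For PageRank, the tail exponent is common to all groups in the directed model [1] and can depend on the group in the undirected model [4].

Lempel and Moran [16] described the tendency of HITS to favor one tightly knit community. The closest work to ours is [19]. We know of no earlier limit theorem for the converged HITS ranking at a fixed percentile in preferential attachment.

**Local and global centralities.** PageRank is determined by the local limit of a graph [11]. Exarchakos et al. [9] raise the problem of approximating global centralities locally, with distance-based measures as their examples. Theorem 3.1 gives such an approximation for a spectral ranking. It is well known that the largest degrees can govern the top eigenvalues and localize the eigenvectors [10, 17].

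**Techniques we build on.** We adapt the Pólya urn representation of Berger et al. [3] and use Jordan's potential function [13]. From work on distances we take truncated path counting [6] and climbing through layers of increasing degree [7]. The link between local growth and distances comes from the theory of infinite-mean branching processes [5, 12].

## 3 A limit theory of bias in HITS

### 3.1 Model description and preliminaries

**The Biased Preferential Attachment Model (BPAM).** Fix an outdegree $d\ge2$, a minority fraction $r\in(0,1/2)$, and $\rho\in(0,1)$. Write $\pi_R=r$ and $\pi_B=1-r$. Node 1 is blue, node 2 is red, and neither has outgoing edges. Nodes $t=3,\dots,n$ arrive in turn:

- *Colors:* node $t$ independently receives color $X\in\{R,B\}$ with probability $\pi_X$.
- *Preferential attachment:* it places $d$ edges, one at a time. Each edge proposes an older node with probability proportional to that node's current *weight*, which is $d$ plus its indegree.
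- *Homophily:* a proposal of the same color is accepted. A proposal of the other color is accepted with probability $\rho$. Rejected proposals are redrawn.

Parallel edges are allowed. The *color of an edge* is the color of its target.

The red share of the total weight converges to the unique solution $\alpha\in(0,1)$ of
$$2\alpha=r+\sum_X\pi_Xp^{out}_{XR},\qquad p^{out}_{RR}=\frac{\alpha}{\alpha+\rho(1-\alpha)},\qquad p^{out}_{BR}=\frac{\rho\alpha}{\rho\alpha+1-\alpha}.\tag{1}$$
Set $p^{out}_{XB}=1-p^{out}_{XR}$, $\alpha_R=\alpha$, $\alpha_B=1-\alpha$, and
$$\gamma_X=1-\frac{\pi_X}{2\alpha_X},\qquad p^{in}_{XY}=\frac{\pi_Yp^{out}_{YX}}{2\alpha_X\gamma_X}.$$
By (1), $p^{in}$ is a stochastic matrix. Since $\alpha<r$ [2], we have $\gamma_R<1/2<\gamma_B$. We abbreviate $\gamma=\gamma_B$.

**The backward-forward tree.** Following edges alternately backward and forward from a uniform node leads, in the limit, to the following tree $\mathcal T$. The *age* of node $u$ corresponds to $\log(n/u)$. Exponential variables are specified by their rates.

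- The root has color drawn from $\pi$, age $\mathrm{Exp}(1)$, and *fitness* $\mathrm{Gamma}(d)$.
- A node of color $X$, age $\tau$ and fitness $\xi$ has citers whose ages form a Poisson process on $(0,\tau)$ with intensity $\xi\gamma_Xe^{\gamma_X(\tau-s)}ds$.
- Each of these citers has color $Y$ with probability $p^{in}_{XY}$. It has $d-1$ further edges, which carry its age and have independent colors drawn from $p^{out}_{Y\cdot}$.
- Such an edge, of color $X$ and age $s$, points to a new node of color $X$, age $s+\mathrm{Exp}(1-\gamma_X)$, and fitness $\mathrm{Gamma}(d+1)$.

The further edges of the root's citers form generation 1. Those of the citers of their targets form generation 2, and so on. Let $Z_j$ be the size of generation $j$, let $Z_j^B$ count its blue edges, and let $W_j$ be the sum of $e^{(1-\gamma)s}$ over their ages $s$, for edges of both colors. Thus $Z_j^B\le Z_j\le W_j$.

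Let $x_*=x_*(\rho)$ be the probability that $\mathcal T$ is infinite. It is positive, because even a blue edge of age zero has infinitely many blue children in expectation. Nodes whose exploration dies out receive score zero (see (9)), so $x<x_*$ is the natural range of percentiles.

### 3.2 The HITS ranking is local

Let $\mathrm{Top}_n(x)$ consist of the $\lfloor xn\rfloor$ nodes of highest authority. Let $\mathrm{Top}_{n,j}(x)$ consist of the $\lfloor xn\rfloor$ nodes with the most nodes at distance exactly $j$. Ties are broken arbitrarily.

**Theorem 3.1.** *For every $x\in(0,x_*)$, the following hold.*

1. *The two rankings agree in the limit:*
$$\lim_{j\to\infty}\limsup_{n\to\infty}\frac1n\,\mathbb E\big|\mathrm{Top}_n(x)\,\triangle\,\mathrm{Top}_{n,j}(x)\big|=0.$$
2. *The fraction of red nodes in $\mathrm{Top}_n(x)$ converges in probability to*
$$F_\rho(x)=\lim_{j\to\infty}\mathbb P(\text{the root is red}\mid Z_j\ge z_j),$$
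*where $z_j$ is the largest integer with $\mathbb P(Z_j\ge z_j)\ge x$.*

The proof rests on two propositions. The first says that no level is likely to be within a constant factor of the size of a late generation.

**Proposition 3.2.** *For every $K\ge1$,*
$$\lim_{j\to\infty}\ \sup_{z\ge1}\ \mathbb P\big(Z_j^B/K\le z\le KW_j\big)=0.$$

The second says that a large constant factor decides the order of the scores. Let $o$ be a uniform node, and read $Z_j^B(o)$ and $W_j(o)$ from its backward-forward exploration. Let $v_1=a,v_2,\dots$ be orthonormal eigenvectors for $\lambda_1,\lambda_2,\dots$

**Proposition 3.3.** *Let $m\le e^{\sqrt{\log n}}$. For every $\varepsilon>0$ there is $K$ with the following property. For all fixed $j,z\ge1$ there are deterministic thresholds $\vartheta_n>0$ such that*
$$\limsup_n\mathbb P\big(Z_j^B(o)\ge Kz,\ a(o)\le\vartheta_n\big)\le\varepsilon,$$
$$\limsup_n\mathbb P\Big(W_j(o)\le z/K,\ \sum_{i\le m}v_i(o)^2\ge\vartheta_n^2\Big)\le\varepsilon.$$

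### 3.3 Bias in HITS: the minority share

**Theorem 3.4.** *Fix $d$ and $r$.*

1. *There are $c,C>0$, depending only on $d$ and $r$, such that for all $\rho\in(0,1)$ and $x\in(0,x_*(\rho))$,*
$$c\Big(\rho+\frac1{\log(e/x)}\Big)\le F_\rho(x)\le\min\Big\{r,\ C\Big(\rho+\frac1{\log(e/x)}\Big)\Big\}.$$
2. *For every $\varepsilon>0$ there is $\delta>0$ such that $F_\rho(x)\le r-\delta$ whenever $\rho<\delta$ and $0<x\le x_*(\rho)-\varepsilon$.*

No fixed number of iterations shows the gap in part 2. As $\rho\to0$, the shape of the first $t$ generations of $\mathcal T$ has the same limiting law for both root colors. With random tie-breaking, indegree and every fixed iterate of HITS therefore have a minority share tending to $r$, uniformly for $x$ bounded away from zero.

The lower bound in part 1 limits the tightly knit community effect. If the communities are disconnected and $\lambda_1$ is simple, one of them receives all the authority. For any $\rho>0$, the minority keeps a share of at least $c/\log(e/x)$.

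Let $F^{deg}_\rho(x)$ be the limiting minority share under indegree, and put $\nu=\gamma_B/\gamma_R-1$.

**Corollary 3.5.** *There are $c_1,C_1>0$, depending only on $d$ and $r$, such that for every $\varepsilon>0$ and all sufficiently small $\rho$,*
$$F_\rho(x)<F^{deg}_\rho(x)\quad\text{if }\ (C_1\rho)^{1/\nu}\le x\le x_*(\rho)-\varepsilon,$$
$$F_\rho(x)>F^{deg}_\rho(x)\quad\text{if }\ 0<x\le(c_1\rho)^{1/\nu}.$$
*As $\rho\to0$, the change from amplification to reduction thus occurs at*
$$\log\frac1x=(1+o(1))\,\frac{2r(1-r)}{1-2r}\cdot\frac{\log(1/\rho)}{\rho}.$$

**Intuition:** Follow authority as it spreads outward from the oldest nodes. When it has reached a fraction $x$ of the network, the nodes that carry it have ages of order $L\approx\log(1/x)$. In each round, a fraction of order $\rho$ passes from blue to red. The exponents $\gamma_B$ and $\gamma_R$ differ by order $\rho$, and this difference acts over a range of ages of length $L$. Red therefore loses a fraction of order $\min(\rho L,1)$ per round relative to blue.

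Gain and loss balance at a red-to-blue ratio of order $\rho+1/L$. When $\rho L$ is small, $\rho$ cancels. Stronger homophily shrinks the minority's degree disadvantage, but it removes the links that compensate for it at the same rate.

## 4 More eigenvectors: do they help?

Subspace HITS [18] gives node $u$ the score $\sum_{i\le m}f(\lambda_i)v_i(u)^2$. The experiments in [19] use $f(\lambda)=1$ and $f(\lambda)=\lambda^2$ with $m\le10$, and find no consistent gain in fairness. In large BPAM networks any such gain vanishes.

**Theorem 4.1.** *Let $1\le m\le e^{\sqrt{\log n}}$, and let $f$ be positive and nondecreasing on $(0,\infty)$. Both may depend on $n$. For every $x\in(0,x_*)$, the top $\lfloor xn\rfloor$ nodes of subspace HITS differ from $\mathrm{Top}_n(x)$ in $o(n)$ nodes in expectation. In particular, their minority share converges in probability to $F_\rho(x)$.*

## 5 Conclusions and Future Directions

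Under strong homophily, converged HITS turns an arbitrarily small degree bias into a ranking bias of constant size. This proves the amplification observed in [19].

Our results take $n\to\infty$ first and give no rate of convergence. Three questions remain open. Does $F_\rho(x)$ converge as $\rho\to0$? What happens when $\rho$ decreases with $n$? Can a polynomial number of eigenvectors change the ranking?

## Appendix

The positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

### A.1 Asymptotic structure of the BPAM

**Lemma A.1.** *There is a random environment, containing the colors of all nodes and edges, given which the targets of the edges are independent. It includes i.i.d. $\mathrm{Gamma}(d)$ fitnesses $\xi_u$, independent of the colors. Almost surely:*

1. *Nodes of color $Y$ with edge colors $X_1,\dots,X_d$ have asymptotic density $\pi_Y\prod_ip^{out}_{YX_i}$.*
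2. *An edge of color $X$ leaving $t$ points to a given node $u<t$ of color $X$ with probability*
$$(1+o(1))\,\frac{\xi_u}{2d\alpha_X}\,u^{-\gamma_X}t^{\gamma_X-1}\qquad(u\to\infty).\tag{2}$$
*Up to constant factors depending on the environment, this holds for all $u<t$.*

*Proof.* Let $y_t$ be the red share of the weight at time $t$. Its increments are $O(1/t)$, with conditional mean $\Psi(y_t)/t+O(t^{-2})$. Here $\Psi(y)=y(1-y)G'(y)$ and
$$2G(y)=r\log y+(1-r)\log(1-y)+r\log(y+\rho(1-y))+(1-r)\log(\rho y+1-y).$$
The equation $\Psi(\alpha)=0$ is (1). Since $G''<0$ and $\Psi(0)>0>\Psi(1)$, the zero is unique and simple. Thus $(y-\alpha)\Psi(y)\le-c(y-\alpha)^2$, and
$$\mathbb E[(y_{t+1}-\alpha)^2\mid\text{past}]\le(1-c/t)(y_t-\alpha)^2+C/t^2.$$
For small $\delta>0$, the process $t^{2\delta}(y_t-\alpha)^2+C\sum_{l\ge t}l^{2\delta-2}$ is therefore a nonnegative supermartingale. Hence $y_t=\alpha+O(t^{-\delta})$ almost surely. Part 1 follows from the martingale law of large numbers.

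The colors evolve according to the total weights of the two communities alone. Given all colors, each edge therefore chooses within its color proportionally to weight. Make this choice by scanning the nodes of that color from youngest to oldest, deciding at each $u$ between "$u$" and "older than $u$".

For different $u\ge3$, these decisions form independent Pólya urns. The urn at $u$ starts from $(d,w_u)$, where $w_u$ is the weight of the older nodes of its color $X$ just after $u$ has placed its edges. So $w_u=2d\alpha_Xu(1+O(u^{-\delta}))$.

Its draws are i.i.d. given a $\mathrm{Beta}(d,w_u)$ variable. Write that variable as $\xi_u/(\xi_u+\zeta_u)$, with independent Gamma variables of shapes $d$ and $w_u$, and include these in the environment. The probability in part 2 is then
$$\frac{\xi_u}{\zeta_u}\cdot\frac{S_X(u)}{S_X(t)},\qquad S_X(t)=\prod_{3\le v<t,\ v\text{ of color }X}\Big(1+\frac{\xi_v}{\zeta_v}\Big).$$
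For the initial node of color $X$ it is $1/S_X(t)$.

Almost surely $\xi_u=O(\log u)$ and $\zeta_u=w_u(1+O(u^{-1/3}))$. Also, the series $\sum_u(\xi_u\mathbf 1\{u\text{ has color }X\}-d\pi_X)/u$ converges. Hence $\log S_X(t)-(1-\gamma_X)\log t$ converges, which proves part 2. ∎

**The exploration.** Starting from $o$, reveal all edges pointing to it. The other edges of its citers form generation 1. Reveal their targets, then all edges pointing to these targets, and continue. Stop on finding generation $j$, *without revealing its targets*.

We call the exploration *$Q$-bounded* if it meets at most $Q$ nodes, none of them twice, and each has index at least $n/Q$ and fitness at most $Q$. Given the environment and a $Q$-bounded exploration, the unrevealed edges are independent. Each is conditioned only to avoid the root and the revealed targets, which excludes an event of probability $O(1/n)$.

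**Lemma A.2.** *For almost every environment, the explorations from two independent uniform nodes converge in law to the first $j$ generations of two independent copies of $\mathcal T$. With probability tending to one, $Z_j(o)$ is the number of nodes at distance $j$ from $o$.*

*Proof.* The roots have the stated limit by the law of large numbers. We proceed by induction over the revealing steps. Convergence of the earlier steps allows us to assume that they are $Q$-bounded, so (2) applies to the unrevealed edges.

Consider an edge of color $X$ leaving $t$, with target $u$. By (2) and the law of large numbers, $\log(t/u)$ converges in law to $\mathrm{Exp}(1-\gamma_X)$. Independently, $\xi_u$ converges to the size-biased law of $\mathrm{Gamma}(d)$, which is $\mathrm{Gamma}(d+1)$.

The other edges hit $u$ independently, each with probability $O(1/n)$. Edges of color $X$ leaving nodes of color $Y$ have density $d\pi_Yp^{out}_{YX}=2d\alpha_X\gamma_Xp^{in}_{XY}$. The citers of color $Y$ thus converge to a Poisson process of intensity $p^{in}_{XY}\xi_u\gamma_X(t/u)^{\gamma_X}dt/t$. By Lemma A.1(1), their other edges have asymptotically independent colors with law $p^{out}_{Y\cdot}$.

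At each step, including one step beyond generation $j$, a node is repeated with probability $o(1)$. ∎

### A.2 A recursion on the tree: proof of Proposition 3.2

Mark the edges of generation $j$ independently. An edge of color $X$ and age $s$ is marked with probability $w_X(s)$, where $w_R\le w_B$. Call an edge of an earlier generation marked if one of its children is marked. Put
$$V(w)=1-(1-w)^{d-1},\qquad U(I)=1-(1+I)^{-d-1},\qquad \bar w_Y=\sum_Xp^{out}_{YX}w_X.$$
Both $U$ and $V$ are increasing and concave, and vanish at zero.

For a node of color $X$, age $\tau$ and fitness $\xi$, the number of citers with a marked edge is Poisson with mean $\xi I_X(\tau)$, where
$$I_X(\tau)=\gamma_X\int_0^\tau e^{\gamma_X(\tau-s)}\sum_Yp^{in}_{XY}V(\bar w_Y(s))\,ds.\tag{3}$$
A hat will denote a quantity one generation closer to the root. Averaging over fitness and age gives
$$\hat w_X(s)=(1-\gamma_X)\int_s^\infty e^{-(1-\gamma_X)(\tau-s)}U(I_X(\tau))\,d\tau.\tag{4}$$
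At the last step, a root of color $X$ has a marked descendant with probability
$$P_X=\int_0^\infty e^{-\tau}\big(1-(1+I_X(\tau))^{-d}\big)\,d\tau.\tag{5}$$

We have $p^{out}_{BB}\ge p^{out}_{RB}$, $p^{in}_{BB}\ge p^{in}_{RB}$ and $\gamma_B\ge\gamma_R$, so $I_R\le I_B$. As $I_X$ is increasing, also $\hat w_R\le\hat w_B$. Blue thus dominates red at every step.

Define the *front* $L$ by $I_B(L)=1$. Since $e^{-\gamma\tau}I_B(\tau)$ is nondecreasing, $I_B(\tau)\le e^{\gamma(\tau-L)}$ for $\tau\le L$. Splitting (4) at $L$ gives
$$\hat w_B(s)\le\Big(1+\frac{d+1}{2\gamma-1}\Big)\min\{1,e^{-(1-\gamma)(L-s)}\}.\tag{6}$$

*Proof of Proposition 3.2.* Constants may depend on $K$ and the model, but not on $z$ or $j$. Compare the two markings
$$w_B^-=1-e^{-1/(Kz)},\quad w_R^-=0,\qquad\text{and}\qquad w_X^+(s)=1-\exp\big(-2Ke^{(1-\gamma)s}/z\big).$$
Then $w^-\le w^+$. Because $\gamma>1-\gamma$, both $I_B^-(\tau)$ and $I_B^+(\tau)$ are of order $z^{-1}e^{\gamma\tau}\min(\tau,1)$. After one step, therefore, $w_R^+\le w_B^+\le Cw_B^-$, and so $\bar w_Y^+\le C\bar w_Y^-$ for both $Y$.

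Suppose that at some step $\bar w_Y^+\le(1+\theta)\bar w_Y^-$ for both $Y$. Concavity of $V$ gives $I_X^+\le(1+\theta)I_X^-$. We also have $IU'(I)\le U(I)-\frac12\mathbf 1\{I\ge1\}$, so
$$U(I_X^+)-U(I_X^-)\le\theta\big(U(I_X^-)-\tfrac12\mathbf 1\{I_X^-\ge1\}\big).$$
Integrate this in (4). For red we get $\hat w_R^+\le(1+\theta)\hat w_R^-$. For blue, (6) shows that the indicator integrates to at least $c\,\hat w_B^-(s)$. Hence $\hat w_B^+\le(1+(1-c)\theta)\hat w_B^-$.

The blue term makes up at least a fraction $p^{out}_{YB}$ of $\bar w_Y^-$. So $\theta$ shrinks by a fixed factor at each step, and at the root
$$\mathbb E\big[e^{-Z_j^B/(Kz)}-e^{-2KW_j/z}\big]\le C(1-c)^j.$$
The integrand is nonnegative. On the event in the proposition it is at least $e^{-1}-e^{-2}$. ∎

### A.3 A detailed analysis of the eigenvectors

We condition on a typical environment, on which constants may now depend. Put
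$$\beta=\frac{1-\gamma}{\gamma}\in(0,1),\qquad N=e^{\sqrt{\log n}},\qquad \omega_u=\xi_u(n/u)^\gamma.$$
By (2), an edge of age $s$ points to $u$ with probability at most $C\omega_ue^{(1-\gamma)s}/n$, whatever their colors. By the law of large numbers and summation by parts, for all $\Delta>0$,
$$\frac1n\sum_{(n/u)^\gamma>\Delta}\omega_u\le C\Delta^{-\beta},\qquad \frac1n\sum_{(n/u)^\gamma\le\Delta}\omega_u^2\le C\Delta^{1-\beta},\qquad \frac1n\sum_u\omega_u^2\le Cn^{2\gamma-1}.\tag{7}$$

Call a blue node $u$ a *leader* if $\omega_u\ge n^\gamma/N^2$. For large $n$, all leaders have index at most $N^4$. Call $t\in(n/2,n]$ a *connector* if all its edges are blue. There are at least $cn$ connectors.

**Lemma A.3.** *For $m\le N$, the following hold with probability tending to one.*

1. *$n^\gamma/N\le\lambda_m\le\lambda_1\le Cn^\gamma$.*
2. *With the columns of the leaders removed, $A$ has norm at most $\sqrt{\lambda_m}/2$.*
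3. *Some leader $h$ has $a(h)\ge1/(2N^2)$.*

*Proof.* By (2) and Chernoff bounds, all indegrees are at most $Cn^\gamma$, and those of non-leaders are at most $Cn^\gamma/N^2$. Cauchy–Schwarz gives $\|Ay\|^2\le d\sum_u\mathrm{indeg}(u)y_u^2$. This bounds $\lambda_1$. It also gives part 2 once $\lambda_m$ is bounded below.

Choose $m$ blue nodes of fitness at least 1 among the first $CN$ nodes. By Chernoff bounds, each is cited by at least $c(n/N)^\gamma\ge n^\gamma/N$ connectors that cite none of the others. So $\|Ay\|^2\ge(n^\gamma/N)\|y\|^2$ on an $m$-dimensional space, which completes part 1.

Finally, $\|Aa\|=\sqrt{\lambda_1}$ and part 2 force the restriction of $a$ to the leaders to have norm at least $1/2$. ∎

*Proof of Proposition 3.3.* Let $k$ be the first integer with $(2z)^{\beta^{-k}}\ge n^{1-\gamma}$. Then $k=O(\log\log n)$ and $(2z)^{\beta^{-k}}<n^\gamma$. There is a fixed $\eta=\eta(z)\in(0,\gamma-\frac12)$ with $2^{\beta^{-k}}\ge n^{2\eta}$. Set
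$$\tilde z=z^{\beta^{-k}},\qquad D_*=n^\eta\max\{\tilde z,n^{1-\gamma}\},\qquad \vartheta_n=\tilde z\,n^{\gamma-1-\gamma(j+k)+\eta/2}.$$
Then $\tilde z\le n^{\gamma-2\eta}$ and $D_*\le\min\{n^{\gamma-\eta},(4z)^{\beta^{-k}}\}$. Note that $(CN)^k=n^{o(1)}$.

We condition on a $Q$-bounded exploration and bound the failure probabilities on the event of Lemma A.3. Unless indexed by $Q$, constants do not depend on $Q$, $j$, $z$ or $K$.

**Lower bound.** Suppose $Z_j^B(o)\ge Kz$. Call an unexplored blue node $u$ *$D$-good* if $\xi_u\ge1$ and $(n/u)^\gamma\ge D$. For $2\le D\le D_*$ and large $n$, summing (2) shows that an unrevealed blue edge leaving $t\ge n/Q$ hits a $D$-good node with probability at least $cD^{-\beta}$. Define
$$D_i=\min\big\{K\,4^{i/(1-\beta)}(4z)^{\beta^{-i}},\,D_*\big\},$$
so that $D_k=D_*$.

Some edge of generation $j$ hits a $D_1$-good node $u_1$, except with probability at most $\exp(-cK^{1-\beta})$.

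Split the unexplored connectors into $k$ classes, where class $i$ has size at least $cn2^{-i}$. Given a $D_i$-good node $u_i$ with $i<k$, look for a connector in class $i$ whose first edge hits $u_i$ and whose second edge hits a $D_{i+1}$-good node $u_{i+1}$. These edges have not been examined before. The search fails with probability at most
$$\exp\big(-c2^{-i}D_iD_{i+1}^{-\beta}\big)\le\exp(-cK^{1-\beta}2^i)+\exp(-n^c).$$
The second term covers the case $D_i=D_*$.

For each leader $h$, count the connectors in class $k$ whose first two edges hit $u_k$ and $h$. The mean is at least $c2^{-k}D_*\omega_h/n\ge D_*n^{\gamma-1-o(1)}\ge n^{\eta-o(1)}$. With high probability, all these counts are at least half their means. For the leader of Lemma A.3(3), we obtain
$$a(o)\ge\lambda_1^{-(j+k)}\big((A^TA)^{j+k}\big)_{oh}\,a(h)\ge D_*\,n^{\gamma-1-\gamma(j+k)-o(1)}>\vartheta_n.$$
The total failure probability is at most $\sum_{i\ge0}\exp(-cK^{1-\beta}2^i)+o(1)$.

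**Upper bound.** Suppose $W_j(o)\le z/K$. Form the bipartite multigraph in which each node has a citing copy and a cited copy. Fix $i\le m$ and put $\sigma=\sqrt{\lambda_i}$. Then $(v_i,Av_i/\sigma)$ is an eigenvector of its adjacency matrix, with eigenvalue $\sigma$.

Give a walk of length $l$ the weight $\sigma^{-l}$. By Lemma A.3(2), deleting the cited copies of the leaders leaves an adjacency matrix of norm at most $\sigma/2$. So the walks between any two vertices that avoid these copies have total weight at most 2. Solving the eigenvector equation by a Neumann series, and using $|v_i|\le1$, gives
$$|v_i(o)|\le\text{the total weight of walks from }o\text{ stopped at their first leader}.\tag{8}$$

Split each such walk at its last visit to an explored citer. It leaves that citer by an edge of generation $j$. The part before this edge has length at least $2j-1$, and its first $2j-1$ steps lie in the explored tree. Its total weight is therefore at most $C_{Q,j}\sigma^{-(2j-1)}$. In the part after the edge, erase loops, at a cost of a factor 2 per remaining vertex. With $\mu=4N/n^\gamma\ge4/\sigma^2$, we get for all $i\le m$
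$$|v_i(o)|\le C_{Q,j}\,\mu^j\sum_{l\ge1}\mu^{l-1}\Pi_l.\tag{9}$$
Here a *path* consists of an edge of generation $j$ with target $u_1$, followed by a self-avoiding continuation $u_1\leftarrow t_1\to u_2\leftarrow\cdots\to u_l$ through unexplored citers. The number of paths ending at a leader $u_l$ is $\Pi_l$.

A path uses distinct unrevealed edges. Also $\sum_{t\le n}(n/t)^{2-2\gamma}\le Cn$, because $\gamma>1/2$. So the expected number of paths through given nodes $u_1,\dots,u_l$ is at most
$$C^l\,W_j(o)\,\frac{\omega_{u_1}^2}{n}\cdots\frac{\omega_{u_{l-1}}^2}{n}\cdot\frac{\omega_{u_l}}n.\tag{10}$$

Put $\Delta_l=z^{\beta^{-l}}/C_2$. Call a path *fast* if $(n/u_l)^\gamma>\Delta_l$ at some position $l\le k$. By (7) and (10), the probability that some path first does so at position $l$ is at most
$$\varepsilon_l=C_3^l\,W_j(o)\,(\Delta_1\cdots\Delta_{l-1})^{1-\beta}\Delta_l^{-\beta},$$
for a constant $C_3\ge1$. Choose $C_2^{1-\beta}=2C_3$. Then $\varepsilon_{l+1}=\varepsilon_l/2$ and $\varepsilon_1\le C/K$. So a fast path exists with probability at most $C/K$.

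Every leader $h$ has $(n/h)^\gamma>\tilde z\ge\Delta_l$ for $l\le k$. A path to a leader that is not fast therefore has $k+1+l'$ targets for some $l'\ge0$. By (7) and (10), the expected number of such paths is at most
$$\varepsilon_k\Delta_k\,(Cn^{2\gamma-1})^{l'}\,n^{\gamma-1+o(1)}.$$
Since $\mu n^{2\gamma-1}\to0$, their expected contribution to (9) is at most $\tilde z\,n^{\gamma-1-\gamma(j+k)+o(1)}$. By Markov's inequality, $\max_{i\le m}|v_i(o)|\le\vartheta_nn^{-\eta/4}$ except with probability $C/K+o(1)$. This gives $\sum_{i\le m}v_i(o)^2<\vartheta_n^2$.

Let $n\to\infty$, and then $Q\to\infty$ using Lemma A.2. Both failure bounds are independent of $j$ and $z$, and tend to zero as $K\to\infty$. Bounded convergence lets us average over the environment. ∎

*Proof of Theorems 3.1 and 4.1.* By Proposition 3.2, the atoms of $Z_j$ at positive integers vanish uniformly. Since $\mathbb P(Z_j\ge1)\ge x_*>x$, it follows that $z_j\to\infty$ and $\mathbb P(Z_j\ge z_j)\to x$.

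Let $S_{n,j}$ be the set of nodes with at least $z_j$ nodes at distance $j$. By the two-root statement of Lemma A.2, its size and its number of red nodes, divided by $n$, converge in probability to $\mathbb P(Z_j\ge z_j)$ and $\mathbb P(\text{red root},Z_j\ge z_j)$.

Normalize $f(\lambda_1)=1$. The subspace score of $u$ then lies between $a(u)^2$ and $\sum_{i\le m}v_i(u)^2$, and HITS is the case $m=1$. Apply Propositions 3.2 and 3.3 with $z=z_j$. They show that $S_{n,j}$ and $\{u:\text{score}(u)\ge\vartheta_n^2\}$ differ in an expected fraction of nodes that vanishes as $n\to\infty$ and then $j\to\infty$.

Each of these two sets is an initial segment of its ranking, and each has relative size tending to $x$. Each is thus asymptotically the set of the top $\lfloor xn\rfloor$ nodes of its ranking. This proves Theorem 3.1(1) and the comparison in Theorem 4.1.

Since $\mathrm{Top}_n(x)$ does not depend on $j$, the numbers $\mathbb P(\text{red root}\mid Z_j\ge z_j)$ form a Cauchy sequence. The red share converges to their limit. ∎

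### A.4 A detailed analysis of strong homophily

From now on, constants depend only on $d$ and $r$.

Mark every edge of generation $j$ with probability $1-e^{-1/z_j}$. By Proposition 3.2, $1-e^{-Z_j/z_j}-\mathbf 1\{Z_j\ge z_j\}\to0$ in probability. As $j\to\infty$, the root probabilities (5) therefore satisfy
$$rP_R+(1-r)P_B\to x,\qquad rP_R\to xF_\rho(x).\tag{11}$$
The initial front tends to infinity with $j$. We use (5) to define $P_X$ at every step of the recursion.

**Proposition A.4.** *There are $L_0,\rho_0>0$ such that the following holds for $\rho\le\rho_0$ and all large $j$. After the first $\lceil\log_2(1/\rho)\rceil$ steps, every step with $L\ge L_0$ satisfies*
$$P_R\asymp(\rho+1/L)\,P_B,\qquad \log(1/P_B)\asymp L.$$

We first collect some elementary bounds. We then treat large and moderate values of $\rho L$ separately.

**Parameters.** Equation (1) gives $r/2\le\alpha<r$ and $r/2\le\gamma_R<\gamma\le3/4$. Put $q_{XX'}=\sum_Yp^{in}_{XY}p^{out}_{YX'}$. Then $q_{RB}\asymp q_{BR}\asymp\rho$ and $q_{BB}\ge c$. As $\rho\to0$, we have $\alpha=r-\rho(1-2r)/2+O(\rho^2)$, so
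$$\gamma_B=\frac12+\frac{(1-2r)\rho}{4(1-r)}+O(\rho^2),\qquad \gamma_R=\frac12-\frac{(1-2r)\rho}{4r}+O(\rho^2).\tag{12}$$
For small $\rho$, each of $2\gamma-1$, $\gamma-\gamma_R$ and $1-\gamma-\gamma_R$ is thus positive and of order $\rho$.

**One step.** Define the monotone one-color operator
$$T_XI(\tau)=\gamma_X\int_0^\tau e^{\gamma_X(\tau-s)}V(\hat w_X(s))\,ds,$$
with $\hat w_X$ computed from $I$ by (4). The function $V$ is concave and $(d-1)$-Lipschitz, and $V(w)\ge w$. Since $\hat w_R\le\hat w_B$, equation (3) gives
$$q_{BB}T_BI_B\le\hat I_B\le T_BI_B,\tag{13}$$
$$q_{RR}T_RI_R+c\rho\,e^{-(\gamma-\gamma_R)\tau}\hat I_B\ \le\ \hat I_R\ \le\ T_RI_R+C\rho\,\hat I_B.\tag{14}$$

**The blue profile.** By (4), $e^{-(1-\gamma)s}\hat w_B(s)$ is nonincreasing. By concavity of $V$, so is $e^{-\gamma s}V(\hat w_B(s))$. Hence $e^{-\gamma\tau}T_BI_B(\tau)$ is concave and vanishes at zero. With (13), we get at every step
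$$c\,\frac{\tau}{\tau'}\le e^{\gamma(\tau'-\tau)}\frac{I_B(\tau)}{I_B(\tau')}\le1\qquad(0<\tau\le\tau').\tag{15}$$
This includes the first step, where $I_B$ is a multiple of $e^{\gamma\tau}-1$. Using $V\le1$ in (3) beyond $L$, we also get $I_B(\tau)\le2e^{\gamma(\tau-L)}$ for all $\tau$. Finally, (5) and (15) give
$$P_X\ge c\min\{1,I_X(1)\},\qquad P_X\le d\int_0^\infty e^{-\tau}I_X\,d\tau,\qquad \int_0^\infty e^{-\tau}I_B\,d\tau\le CI_B(1).\tag{16}$$

**Lemma A.5.** *There is $M\ge2$ such that the following holds for small $\rho$ and $L\ge M/\rho$. The new front satisfies $\hat L\ge L/2$. If $I_R\le\theta I_B$, then $\hat I_R\le(\theta/2+C\rho)\hat I_B$.*

*Proof.* Inserting $I_R(\tau)\le2\theta e^{\gamma(\tau-L)}$ in (4) gives $\hat w_R(s)\le C\theta\rho^{-1}e^{\gamma(s-L)}$. Hence
$$T_RI_R(\tau)\le C\theta\rho^{-1}e^{\gamma(\tau-L)}\min\{\tau,1/\rho\}.$$
For $s\le1/\rho$, restrict (4) to $[L-1/\rho,L]$ and use (15). This gives $\hat w_B(s)\ge c\rho^{-1}e^{-(1-\gamma)(L-s)}$, so
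$$\hat I_B(\tau)\ge c\rho^{-1}e^{\gamma\tau-(1-\gamma)L}\min\{\tau,1/\rho\}.$$
Thus $T_RI_R/\hat I_B\le C\theta e^{-(2\gamma-1)L}\le\theta/2$ for large $M$. Now apply (14).

By (6), $\hat I_B(L/2)\le C\rho^{-2}e^{(3\gamma/2-1)L}$. This is less than 1 for small $\rho$, so $\hat L\ge L/2$. ∎

We fix this $M$. When $L\le M/\rho$, errors of order $\rho$ are $O(1/L)$, and the recursion is linear to that accuracy. For $g$ on $[0,1]$, define
$$\Phi_\kappa g(y)=\int_0^y\int_u^1e^{\kappa(y+v-2u)}g(v)\,dv\,du.$$
If $\kappa$ is bounded and $cy\le g(y)\le1$, then $\Phi_\kappa g(y)\asymp y$ and its derivative is bounded.

**Lemma A.6.** *Let $\Lambda\ge1$, let $\kappa=(\gamma_X-\frac12)\Lambda$ be bounded, and let $cy\le g(y)\le1$. Suppose that $I(\tau)=e^{(\tau-\Lambda)/2}g(\tau/\Lambda)$ on $[0,\Lambda]$, with arbitrary values in $[0,\infty]$ elsewhere. Then, uniformly on $(0,\Lambda]$,*
$$T_XI(\tau)=\big(1+O(1/\Lambda)\big)\,\frac{d^2-1}4\,\Lambda^2e^{(\tau-\Lambda)/2}\,\Phi_\kappa g(\tau/\Lambda).$$

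*Proof.* In (4), use $U(I)=(d+1)I+O(I^2)$ up to $\Lambda$, and $0\le U\le1$ beyond it. For $s\le\Lambda$ this gives
$$\hat w_X(s)=e^{(s-\Lambda)/2}\Big[(1-\gamma_X)(d+1)\int_s^\Lambda e^{\kappa(\tau'-s)/\Lambda}g(\tau'/\Lambda)\,d\tau'+O(1)\Big].$$
The bracket is $O(1+\Lambda-s)$, so $\hat w_X(s)^2=O(e^{(s-\Lambda)/2})$. Hence $V(\hat w_X(s))=(d-1)\hat w_X(s)+O(e^{(s-\Lambda)/2})$.

Integrating over $s$ gives the main term, since $\gamma_X(1-\gamma_X)=\frac14+O(\Lambda^{-2})$. That term has order $\Lambda\tau e^{(\tau-\Lambda)/2}$, and the error is $O(\tau e^{(\tau-\Lambda)/2})$. ∎

The key step compares red with a stretched copy of the blue profile. For large $L\le M/\rho$ and $|b|\le\log L$, put
$$g(y)=e^{(1-y)L/2}I_B(yL),\qquad \Lambda=L+2\log L+b,\qquad J_b(\tau)=e^{(\tau-\Lambda)/2}g(\tau/\Lambda)\quad(0\le\tau\le\Lambda).$$
By (15), we have $cy\le g(y)\le1$ and
$$J_b(\tau)\asymp e^{(L-\Lambda)/2}I_B(\tau)=\frac{e^{-b/2}}L\,I_B(\tau),\tag{17}$$
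with constants independent of $b$. Inequalities involving $J_b$ are meant on its domain.

**Lemma A.7.** *For every sufficiently large $b_0$ there is $L_0$ such that the following hold for small $\rho$.*

1. *If $L_0\le L\le M/\rho$, then $\hat L=L-4\log L+O(1)$. Moreover, $I_R\le J_{-b_0}$ implies $\hat I_R\le\hat J_{-b_0}$, and $I_R\ge J_{b_0}$ implies $\hat I_R\ge\hat J_{b_0}$.*
2. *If $L\le L_0$, then $\hat L<L_0$.*

*Proof.* Take $L_0$ large enough that $b_0\le\log(L_0/2)$, and let $b=\pm b_0$. No constant below depends on $b$.

Put $\kappa_B=(\gamma_B-\frac12)L$ and $\kappa_R=(\gamma_R-\frac12)\Lambda$. By (13) and Lemma A.6,
$$\hat I_B(\tau)=(1+O(1/L))\,\frac{d^2-1}4\,L^2e^{(\tau-L)/2}\,\Phi_{\kappa_B}g(\tau/L)\qquad(\tau\le L).\tag{18}$$
Solving $\hat I_B=1$ gives $\hat L=L-4\log L+O(1)$. In particular, $\hat\Lambda=\hat L+2\log\hat L+b$ is less than $\Lambda$.

Let $\tau=y\hat\Lambda$ with $0<y\le1$. By (18) and the definition of $\hat J_b$,
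$$\hat J_b(\tau)=(1+O(1/L))\,\frac{d^2-1}4\,L^2e^{(\tau-\hat\Lambda+\hat L-L)/2}\,\Phi_{\kappa_B}g(y\hat L/L).$$
Apply Lemma A.6 to $J_b$, extended arbitrarily beyond $\Lambda$. Dividing gives
$$\frac{T_RJ_b(\tau)}{\hat J_b(\tau)}=(1+O(1/L))\,\Big(\frac\Lambda L\Big)^2\,\frac{\hat L}L\cdot\frac{\Phi_{\kappa_R}g(y\hat\Lambda/\Lambda)}{\Phi_{\kappa_B}g(y\hat L/L)}.\tag{19}$$
The logarithmic terms cancel in the prefactor:
$$\Big(\frac\Lambda L\Big)^2\frac{\hat L}L=1+\frac{4\log L+2b}L-\frac{4\log L}L+O(1/L)=1+\frac{2b+O(1)}L.$$

The two arguments of $\Phi$ in (19) have ratio $1+O(L^{-2}\log^2L)$. Replacing one by the other costs a factor $1+O(1/L)$. At a common argument $y'$,
$$1-C\rho L\le\frac{\Phi_{\kappa_R}g(y')}{\Phi_{\kappa_B}g(y')}\le1-c\rho L.$$
Indeed, $\kappa_B-\kappa_R\asymp\rho L$ is bounded, and $y'+v-2u\in[0,2]$ throughout the integral. On the region $u\le y'/2$, $v\ge3/4$, this exponent is at least $1/4$, and that region carries a fixed fraction of the integral.

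By (17), the terms of (14) that involve $\hat I_B$ are of order $\rho Le^{b/2}\hat J_b$ on $[0,\hat\Lambda]$. Under the respective hypotheses, monotonicity of $T_R$ now gives
$$\frac{\hat I_R}{\hat J_{-b_0}}\le\Big(1-\frac{2b_0-C}L\Big)(1-c\rho L)+C\rho Le^{-b_0/2},$$
$$\frac{\hat I_R}{\hat J_{b_0}}\ge\Big(1+\frac{2b_0-C}L\Big)\max\{0,1-C\rho L\}+c\rho Le^{b_0/2}.$$
For large $b_0$, the first bound is at most 1 and the second is at least 1. This proves part 1.

If $L\le L_0$, then (15) gives $I_B(\tau)\ge c(\tau/L_0)e^{(\tau-L_0)/2}$ on $[0,L_0]$. Lemma A.6 with $\Lambda=L_0$ then gives $\hat I_B(L_0)\ge cL_0^2>1$, which is part 2. ∎

*Proof of Proposition A.4.* The constants are chosen in the order $M$, $b_0$, $L_0$, $\rho_0$.

Initially $I_R\le I_B$, and the front is arbitrarily large. By Lemma A.5, the first $\lceil\log_2(1/\rho)\rceil$ steps keep $L\ge M/\rho$ and produce $I_R\le C\rho I_B$. This bound persists up to and including the first step with $L<M/\rho$. Also, (14) gives $I_R(1)\ge c\rho I_B(1)$. By (16), $P_R\asymp\rho P_B$ during this phase.

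At the first step with $L<M/\rho$, we have $L\ge M/(2\rho)$. Together with (14), this gives $I_R\asymp I_B/L$ on $[0,2L]$. By (17), both hypotheses of Lemma A.7(1) hold if $b_0$ is large. They persist while $L\ge L_0$. The front decreases during this phase, and once below $L_0$ it stays there.

Throughout this second phase, therefore, $I_R\asymp I_B/L$ on $[0,L]$. By (15) and (16),
$$P_B\asymp I_B(1),\qquad ce^{-\gamma L}/L\le I_B(1)\le Ce^{-\gamma L}.$$
These bounds hold in both phases and give $\log(1/P_B)\asymp L$. The part of (5) beyond $L$ is at most $e^{-L}=O(P_B/L)$. So $P_R\asymp P_B/L$ in the second phase.

Finally, $\rho+1/L$ has order $\rho$ in the first phase and order $1/L$ in the second. ∎

### A.5 Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4(1).* Since $P_R\le P_B$, (11) gives $F_\rho(x)\le r$, and $P_B\asymp x$ for large $j$. By (14) and (16), $P_R\ge c\rho P_B$ for every $\rho$. This settles the case $\rho\ge\rho_0$.

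Let $\rho<\rho_0$. If $L<L_0$ at the root, then $P_B\ge ce^{-L_0}$ by (5). So there is a constant $x_0>0$ such that Proposition A.4 applies at the root whenever $x\le x_0$. It gives the claim, with $L\asymp\log(e/x)$.

For $x>x_0$, note that $xF_\rho(x)$ is nondecreasing in $x$. Hence $F_\rho(x)\ge x_0F_\rho(x_0)\ge c$. The upper bound is trivial in this range. ∎

*Proof of Theorem 3.4(2).* The tree also makes sense at $\rho=0$, with $\gamma_R=\gamma_B=1/2$ and no changes of color. Let $T_0$ be its one-color operator. The law of each $Z_j$ is continuous at $\rho=0$, and $x_*=\inf_j\mathbb P(Z_j>0)$. So $\limsup_{\rho\to0}x_*(\rho)\le x_*(0)$.

At $\rho=0$, the number of children of any edge dominates that of an edge of age zero, which has infinite mean. From any nonempty generation, the conditional probability that $Z_j\to\infty$ is therefore bounded below. By Lévy's zero-one law, $Z_j\to\infty$ almost surely on survival.

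Suppose the claim fails. Then there are $\rho_k\to0$ and $x_k\le x_*(\rho_k)-\varepsilon$ with $F_{\rho_k}(x_k)\to r$. By part 1, we may assume $x_k\to x$ with $0<x\le x_*(0)-\varepsilon$.

Let $I_X^{(i)}$ be the function (3) at $i$ steps from the root. Choose depths $j_k$ so large that $P_R,P_B\to x$ at the root, and that Proposition A.4 covers all $i\le k$.

By (3), these functions and their derivatives are locally bounded, uniformly in $k$. Along a subsequence they all converge locally uniformly. By (13) and (14), the limits satisfy
$$I_X^{(i)}=T_0I_X^{(i+1)},\qquad I_R^{(i)}\le I_B^{(i)}.$$
Equality of the root probabilities forces $I_R^{(0)}=I_B^{(0)}\not\equiv0$. Since $U$ and $V$ are strictly increasing, induction gives $I_R^{(i)}=I_B^{(i)}\not\equiv0$ for every $i$.

Thus $P_R/P_B\to1$ at each fixed step $i$. By Proposition A.4, the front at that step is eventually at most a constant $L_1$ that does not depend on $i$. So in the limit $I_B^{(i)}(L_1)\ge1$ for all $i$. By (4), edges of every generation are marked with probability at least $p=e^{-L_1/2}/2$. In the tree with $\rho=0$, this gives
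$$x\ge1-\mathbb E(1-p)^{Z_i}\longrightarrow x_*(0)\qquad(i\to\infty),$$
a contradiction. ∎

*Proof of Corollary 3.5.* The indegree of a root of color $X$ is the state of a pure birth process with rates $\gamma_X(d+i)$, $i\ge0$, at an independent $\mathrm{Exp}(1)$ time. It is at least $k$ with probability
$$\prod_{i=0}^{k-1}\Big(1+\frac1{\gamma_X(d+i)}\Big)^{-1}\asymp(k+1)^{-1/\gamma_X}.$$
By Lemma A.2, $F^{deg}_\rho(x)\asymp x^\nu$, uniformly in $\rho$ and $x$. If $x^\nu\le c_1\rho$ with $c_1$ small, Theorem 3.4(1) gives $F_\rho(x)>F^{deg}_\rho(x)$.

For the other direction, put $\ell=\log(e/x)$. Theorem 3.4(1) gives $F_\rho(x)<F^{deg}_\rho(x)$ as soon as both $e^{-\nu\ell}/\rho$ and $\ell e^{-\nu\ell}$ exceed a suitable constant.

The first condition holds for $x\ge(C_1\rho)^{1/\nu}$ when $C_1$ is large. For small $\rho$, the second holds at a small constant $x=x_1$. It also holds at $x=(C_1\rho)^{1/\nu}$, where $\ell e^{-\nu\ell}$ has order $\log(1/\rho)$. Since $\ell e^{-\nu\ell}$ is unimodal, it holds between these two points.

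For $x_1\le x\le x_*(\rho)-\varepsilon$, we have $F^{deg}_\rho(x)\to r$ uniformly as $\rho\to0$, and Theorem 3.4(2) applies.

Finally, (12) gives $\nu=(1+o(1))\,\rho(1-2r)/(2r(1-r))$, which locates the transition. ∎
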